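# Halving Bayesian Mistake Bounds for On-Line Boolean Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Helmbold, and Panizza used beta priors on a noise rate to obtain mistake bounds for prediction with $N$ experts when the loss of the best expert is unknown. They asked whether randomization can halve these bounds. We give an efficient algorithm whose expected number of mistakes, on every sequence, is at most half of their bound plus $O(\log\log N)$. We prove that this additive term is necessary up to a constant factor, so exact halving is impossible for large $N$. Within the same additive term, the algorithm also achieves half of the bound of the optimally tuned Weighted Majority algorithm for $O(N\log N)$ experts. Finally, we characterize the priors whose mistake bounds can be halved up to an additive constant.

**Key Words.** Boolean prediction, Expert advice, Bayes methods, Absolute loss.

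## 1. Introduction

A master algorithm predicts the bits of a sequence one at a time, using the advice of $N$ experts. Its performance is compared with the number $k$ of mistakes made by the best expert. The Weighted Majority (WM) algorithm [11] and the Binomial Weighting (BW) algorithm [5] need to know $k$ to achieve their best bounds. Cesa-Bianchi, Helmbold, and Panizza [6] removed this requirement by placing a beta prior on the noise rate of the best expert. For the uniform prior, their main theorem [6, Theorem 4.2] gives the mistake bound

$$F(N,k)=\max\Big\{q\in\mathbb N:\ q\le \log N+\log\binom qk+\log(q+1)\Big\}.\tag{1}$$

A master that predicts in $[0,1]$ is charged the absolute loss, which is the expected number of mistakes of the corresponding randomized master. Such predictions halve the bound of WM [4], [13]. Whether they can halve (1) is posed as an open problem in [6, Section 5]. The obstacle is that (1) is proved for a *conservative* algorithm, which ignores trials without loss, while a master that hedges may suffer some loss on every trial.

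We solve this problem. Let $\Lambda=\ln N+\ln\ln N+10$. We give a master that knows neither $k$ nor the length of the sequence, and whose absolute loss is at most

$$\tfrac12\min\{F(N,k),\,W(\Lambda,k)\}+2\ln\Lambda+19.\tag{2}$$

Here $W(\ln N,k)$ denotes the bound of WM tuned optimally for $k$. An analogous bound holds for every beta prior considered in [6]. We then show that no master guarantees $\frac12F(N,k)+o(\log\log N)$ for all $k$. More generally, the mistake bound of a prior on the noise rate $\eta$ can be halved up to an additive constant if and only if $1/(1-2\eta)$ is integrable over $\eta<\frac12$.

The closest earlier work is by Filmus et al. [8]. Write $M_{\rm BW}$ for the bound of BW. For known $k$ they achieve loss $\frac12M_{\rm BW}+O(\sqrt{M_{\rm BW}})$, and they show that this error term is needed when $N=2$. That lower bound does not decide the question for the larger quantity (1). For unknown $k$ their results give the error term $O\big(\sqrt{M_{\rm BW}\log((k+1)\log M_{\rm BW})}\big)$. Bound (2) gives the error term $O(\sqrt{M_{\rm BW}}\,\ln\Lambda/\sqrt\Lambda)$ for unknown $k$.

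Another line of work seeks the best constant in regret bounds of order $\sqrt{k\ln N}$ when $k$ is unknown; see Auer et al. [2] and Yaroshinsky et al. [14]. In (2) this constant tends to $1$ as $N$ grows, which is optimal even for known $k$ [4]. Cai et al. [3] recently obtained the optimal leading constant for bounds in terms of an unknown sequence length. Their result covers general bounded losses, but it does not give a bound in terms of $k$.

Several of our tools are borrowed. Predicting with the difference between two values of a potential goes back to Cover [7] and is also used in [1], [4], and [8]. Koolen and van Erven [10] showed how to use an improper prior on learning rates by subtracting a constant inside the mixture. One part of our potential is a discrete relative of the potential of Harvey et al. [9]. The lower bound uses the classical change of measure for mixtures of likelihood ratios (see [12]).

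Sections 2 and 3 describe the setting and the Bayesian bounds. Section 4 presents the algorithms and compares their bounds with earlier ones. Section 5 proves the lower bound.

*Notation.* We write $\log$ and $\ln$ for logarithms to the bases $2$ and $e$, and $u^+=\max\{u,0\}$. Throughout, $N\ge2$ and $\Lambda=\ln N+\ln\ln N+10$.

## 2. The Experts Setting

On trial $t$ the master sees the advice $\xi_{1,t},\dots,\xi_{N,t}\in\{0,1\}$, predicts $\hat y_t\in[0,1]$, and then sees the outcome $y_t\in\{0,1\}$. The advice and the outcomes are arbitrary. For a finite sequence of trials, $L=\sum_t|\hat y_t-y_t|$ is the loss of the master and $M_{\rm best}=\min_i\sum_t|\xi_{i,t}-y_t|$ is the loss of the best expert.

Rounding $\hat y_t$ to a nearest bit gives a Boolean master that makes at most $2L$ mistakes. An absolute loss bound therefore implies a mistake bound of twice its size.

## 3. Bayesian Mistake Bounds

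We describe a noise rate $\eta$ by its *edge* $x=1-2\eta$. A *prior* is a probability measure $\mu$ on $(-1,1)$ that gives positive mass to $(0,1)$. For integers $q$ and $k\ge 0$, put

$$R_x(q,k)=(1+x)^{q-k}(1-x)^k=(1+x)^{q-2k}(1-x^2)^k.\tag{3}$$

For $q\ge k$, this is the likelihood ratio of edge $x$ against a fair coin on a sequence with $k$ mistakes in $q$ trials. Define

$$R_\mu(q,k)=\int R_x(q,k)\,\mu(dx),\qquad F_\mu(N,k)=\max\{q\ge 2k:\ R_\mu(q,k)\le N\}.$$

The conservative Bayes algorithm of [6] makes at most $F_\mu(N,M_{\rm best})$ mistakes [6, Fact 4.2]. When $\eta$ has a beta distribution with positive integer parameters $a,b$, the function $F_\mu$ is the bound of [6, Theorem 4.2]. The case $a=b=1$ is (1).

**FACT 3.1.** *The function $F_\mu(N,k)$ is finite and nondecreasing in $k$. An integer $q\ge2k$ exceeds $F_\mu(N,k)$ if and only if $R_\mu(q,k)>N$. Moreover, $R_x(q,k)\le1$ whenever $q\ge2k$ and $x\le0$.*

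PROOF. By (3), $R_\mu(q,k)$ is convex in $q$, is at most $1$ at $q=2k$, and tends to infinity with $q$. This gives finiteness and the equivalence. Monotonicity follows from $R_x(q+2,k+1)\le R_x(q,k)$. The last statement is immediate from (3). □

The bound of the optimally tuned WM algorithm is $W(\ln N,k)$, where

$$W(\theta,k)=\inf_{0<x<1}\frac{\theta+k\ln\frac{1+x}{1-x}}{\ln(1+x)}\qquad(\theta\ge0).$$

This function is at least $2k$, nondecreasing in both arguments, and concave in $\theta$. Directly from the definition,

$$q>W(\theta,k)\iff \sup_{0<x<1}R_x(q,k)>e^\theta.\tag{4}$$

To evaluate the supremum, let $q>2k$ and $\hat x=1-2k/q$. Then

$$\frac{\partial}{\partial x}\ln R_x(q,k)=\frac{q(\hat x-x)}{1-x^2}.\tag{5}$$

Hence the supremum is $e^{qD(\hat x)}$, where

$$D(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

The series shows that $x^2/2\le D(x)\le x^2\ln2$ on $[0,1]$.

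## 4. Conservative Algorithms for the Absolute Loss

### 4.1. From Potentials to Predictions

A *potential* is a real function $\psi(m,k)$, defined for integers $0\le k\le m$, such that

$$\psi(m+1,k)+\psi(m+1,k+1)=2\psi(m,k).$$

Constants and the functions $R_x$ are potentials, and so are their linear combinations. Every potential defines a hedging master HBAY, shown in Figure 1.

> **On-Line Predictor HBAY**
>
> **Input:** $N$ experts and a potential $\psi$.
> **Initialization:** $m=0$ and $k_1=\dots=k_N=0$.
>
> **For** $t=1,2,\dots$
>
> 1. For $y=0,1$ compute $V^y=\frac1N\sum_i\psi(m+1,\ k_i+|\xi_{i,t}-y|)$.
> 2. Predict the point $\hat y_t$ of $[0,1]$ nearest to $\frac12+\frac14(V^1-V^0)$.
> 3. Observe $y_t$.
> 4. If $\hat y_t\ne y_t$, add $1$ to $m$ and add $|\xi_{i,t}-y_t|$ to each $k_i$.

**Fig. 1.** The master predictor HBAY.

**LEMMA 4.1.** *After any number of trials, the loss and the counters of* HBAY *satisfy*

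$$2L\le m+\psi(0,0)-\frac1N\sum_{i=1}^N\psi(m,k_i).$$

PROOF. Let $V=\frac1N\sum_i\psi(m,k_i)$ before a trial, so that $V^0+V^1=2V$. If the outcome is $y$, the loss is the point of $[0,1]$ nearest to

$$\tfrac12+\tfrac14(V^{1-y}-V^y)=\tfrac12(1+V-V^y).$$

If the loss is zero, nothing changes. Otherwise the loss is at most the displayed quantity, $m$ increases by one, and $V$ becomes $V^y$. Thus $2L-m+V$ never increases. □

In the rest of this section, $m$ is the final value of the counter and $k=\min_ik_i$. As in [6], $k$ counts only mistakes made on trials where the master suffers a loss. Since $k\le M_{\rm best}$, all the bounds below remain valid with $M_{\rm best}$ in place of $k$.

### 4.2. Priors with Little Mass on Small Edges

Lemma 4.1 suggests choosing a potential that cancels the growth of $m$ once $m$ passes the Bayesian bound. Dividing the prior by $\ln(1+x)$ has this effect.

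**THEOREM 4.1.** *Suppose that $I_\mu=\int_{(0,1)}\mu(dx)/\ln(1+x)$ is finite. If* HBAY *is run with*

$$\psi(m,k)=\int_{(0,1)}\frac{R_x(m,k)}{\ln(1+x)}\,\mu(dx),$$

*then $2L\le F_\mu(N,k)+1+I_\mu$ on every sequence.*

PROOF. Let $Q=F_\mu(N,k)+1$. By Fact 3.1,

$$\int_{(0,1)}R_x(Q,k)\,\mu(dx)>N-1\ge N/2.$$

If $m\ge Q$, the inequality $e^u\ge2u$ gives $R_x(m,k)\ge2(m-Q)\ln(1+x)R_x(Q,k)$ for $x>0$. Hence $\psi(m,k)\ge N(m-Q)$. This also holds for $m<Q$, because $\psi\ge0$. Now apply Lemma 4.1, dropping the terms of the other experts and using $\psi(0,0)=I_\mu$. □

### 4.3. Priors with Bounded Density

For every beta prior $I_\mu=\infty$, so Theorem 4.1 does not apply. We remove the divergence by letting the potential take negative values. For a parameter $K\ge4$, put $\kappa=1/(60\sqrt\Lambda)$ and

$$\nu(x)=\frac Kx+\frac\kappa{x^2},\qquad \psi(m,k)=\int_0^1\big(R_x(m,k)+R_{-x}(m,k)-2\big)\,\nu(x)\,dx.\tag{6}$$

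The first factor of the integrand is an even polynomial of degree at most $m$ that vanishes at $0$. The whole integrand is therefore a polynomial, and each prediction takes a number of arithmetic operations polynomial in $N$ and $m$. The function $\psi$ is a potential with $\psi(0,0)=0$.

**THEOREM 4.2.** *Suppose that the restriction of $\mu$ to $(0,1)$ has a density bounded by $K/8$, where $K\ge4$. If* HBAY *is run with the potential* (6), *then on every sequence*

$$2L\le\min\{F_\mu(N,k),\,W(\Lambda,k)\}+1+K\ln(576K^2\Lambda).$$

The proof uses two claims. The first controls the negative part of $\psi$. Let

$$G(s)=K(2+\ln s)+5\kappa\sqrt s.$$

**CLAIM 4.1.** *For all $0\le j\le m$ and all real $s\ge\max\{m,1\}$,*

$$\psi(m,j)\ge\int_{1/(2\sqrt s)}^1R_x(m,j)\,\nu(x)\,dx-G(s).$$

PROOF. Put $c=1/(2\sqrt s)$. For $x\ge c$ we discard the nonnegative term $R_{-x}$. For $x<c$ we use the inequality of arithmetic and geometric means:

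$$R_x(m,j)+R_{-x}(m,j)-2\ge2(1-x^2)^{m/2}-2\ge-2sx^2.$$

The total amount subtracted is

$$2s\int_0^cx^2\nu(x)\,dx+2\int_c^1\nu(x)\,dx\le\frac K4+\kappa\sqrt s+K\ln(4s)+4\kappa\sqrt s\le G(s).\qquad\square$$

The second claim shows that the best expert has enough weight on a suitable range of edges. Put

$$Q=\min\{F_\mu(N,k),\lfloor W(\Lambda,k)\rfloor\}+1,$$

$$x_-=\frac1{2\sqrt Q},\qquad x_+=6\sqrt{\Lambda/Q},\qquad J=[x_-,x_+]\cap(0,1).$$

**CLAIM 4.2.** $\displaystyle\int_JR_x(Q,k)\,(K+\kappa/x)\,dx\ge2N.$

PROOF. We have $Q>2k$. Write $R_x=R_x(Q,k)$ and $\hat x=1-2k/Q$. Since $Q-1\le W(\Lambda,k)$, (4) gives $e^{QD(\hat x)}\le2e^\Lambda$. Since $Q$ exceeds $F_\mu(N,k)$ or $W(\Lambda,k)$, Fact 3.1 or (4) gives $e^{QD(\hat x)}>2$. The bounds on $D$ now imply

$$1\le\hat x\sqrt Q\le2\sqrt\Lambda.\tag{7}$$

In particular, $2x_-\le\hat x\le x_+/3$. We distinguish three cases.

*Case 1: $Q>F_\mu(N,k)$.* For $x\le0$ we have $R_x\le1$. If $x_+<x<1$, then $\hat x<x/3<1/3$ and so $k>Q/3$. By (3),

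$$\ln R_x\le Q\hat xx-kx^2\le0.$$

Hence the integral of $R_x$ with respect to $\mu$ over $(0,x_-)\cup J$ exceeds $N-1\ge N/2$. By the density bound, its Lebesgue integral over this set is at least $4N/K$. By (5), $R_x$ increases on $(0,2x_-)$, so at least half of this integral comes from $J$. Thus $K\int_JR_x\,dx\ge2N$.

*Case 2: $Q>W(\Lambda,k)$ and $\hat x\le\frac12$.* The interval $(\hat x-x_-,\hat x)$ lies in $J$. On this interval, (4) and (5) give $\ln R_x\ge\Lambda-\frac23Qx_-^2=\Lambda-\frac16$. By (7), the integral in the claim is at least

$$e^{\Lambda-1/6}\,\frac{\kappa x_-}{\hat x}\ge\frac{e^{\Lambda-1/6}}{240\Lambda}\ge\frac{e^\Lambda}{300\Lambda}.$$

*Case 3: $Q>W(\Lambda,k)$ and $\hat x>\frac12$.* Now (7) gives $Q\le16\Lambda$. The interval $(\hat x-1/(2Q),\hat x)$ lies in $J$, and the derivative (5) is at most $Q$ on it. The integral in the claim is therefore at least

$$\frac{Ke^{\Lambda-1/2}}{2Q}\ge \frac{e^\Lambda}{300\Lambda}.$$

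Finally, $\Lambda\le17\ln N$, so $e^\Lambda=e^{10}N\ln N\ge600N\Lambda$. This completes Cases 2 and 3. □

PROOF OF THEOREM 4.2. Let $d=m-Q$, $Q'=\max\{Q,2K\}$, and $s=\max\{m,Q'\}$. Apply Claim 4.1 to every expert, keeping the integral only for the best one and only over $J$. Lemma 4.1 gives

$$2L\le Q+d+G(s)-\frac1N\int_J\frac{(1+x)^d}{x}\,R_x(Q,k)\,(K+\kappa/x)\,dx.$$

Bernoulli's inequality $(1+x)^d\ge1+dx$ holds for every integer $d$. Hence $(1+x)^d/x\ge(d+1/x_+)^+$ on $J$. By Claim 4.2, the subtracted term is at least

$$2(d+1/x_+)^+\ge d+1/x_++d^+.$$

The derivative of $G$ lies in $(0,1]$ on $[2K,\infty)$, so $G(s)\le G(Q')+d^+$. Therefore

$$2L\le Q+G(Q')-1/x_+.$$

If $Q'=Q$, then

$$G(Q')-\frac1{x_+}=K(2+\ln Q)-\frac{\sqrt Q}{12\sqrt\Lambda}\le K\ln(576K^2\Lambda),$$

because the middle expression is largest when $\sqrt Q=24K\sqrt\Lambda$. If $Q'=2K$, then $G(Q')\le K(3+\ln(2K))$, which is smaller than the same bound. The theorem follows from the definition of $Q$. □

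**COROLLARY 4.1.** *For the beta prior with positive integer parameters $a,b$, Theorem 4.2 applies with $K=4(a+b-1)$. In particular,* HBAY *with $K=4$ satisfies* (2).

PROOF. The density of $\eta$ is $(a+b-1)\binom{a+b-2}{a-1}\eta^{a-1}(1-\eta)^{b-1}\le a+b-1$. The density of $x=1-2\eta$ is half as large. For (2), note that $\frac12+2\ln 9216<19$. □

### 4.4. Comparison

We use two published inequalities. The tuning lemma of [4] states that, for $z>0$ and $\gamma=1/(1+2z+z^2/\ln2)$,

$$\frac{z^2+\ln(1/\gamma)}{2\ln(2/(1+\gamma))}\le1+z+\frac{z^2}{2\ln2}.$$

Taking $z^2=\Lambda/k$ and $\gamma=(1-x)/(1+x)$ gives

$$W(\Lambda,k)\le2k+2\sqrt{k\Lambda}+\Lambda/\ln2.\tag{8}$$

For $k=0$, (8) holds with equality. Zubkov and Serov [15] proved that, for $0\le k<q/2$,

$$2^{-q}\sum_{j\le k}\binom qj\ge\Phi\Big(-\sqrt{2qD(1-2k/q)}\Big),\tag{9}$$

where $\Phi$ is the standard normal distribution function. Recall that $M_{\rm BW}(N,k)$ is the largest $q$ for which the left-hand side of (9) is at least $1/N$.

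**COROLLARY 4.2.** *With the potential* (6) *and $K=4$,* HBAY *satisfies both*

$$L\le k+\sqrt{k\Lambda}+\frac\Lambda{2\ln2}+2\ln\Lambda+19\tag{10}$$

*and, with an absolute implied constant,*

$$L\le\tfrac12M_{\rm BW}(N,k)+O\Big(\big(1+\sqrt{k/\Lambda}\big)\ln\Lambda\Big).\tag{11}$$

PROOF. Bound (10) follows from (2) and (8).

For (11), let $q=M_{\rm BW}(N,k)+1>2k$ and $\theta=\min\{\Lambda,\,qD(1-2k/q)\}$. By (9) and the standard estimate $\Phi(-\sqrt{2u})=\Omega(e^{-u}/\sqrt{1+u})$, we have $\Lambda-\theta=O(\ln\Lambda)$. By (4), $W(\theta,k)\le q$. Since $W(\cdot,k)-2k$ is concave and nonnegative on $[0,\infty)$,

$$W(\Lambda,k)-q\le\frac{\Lambda-\theta}\Lambda\big(W(\Lambda,k)-2k\big).$$

Now apply (8) and (2). □

Since $M_{\rm BW}\ge\max\{2k,\lfloor\log N\rfloor\}$, the error term in (11) is $O(\sqrt{M_{\rm BW}}\,\ln\Lambda/\sqrt\Lambda)$, as stated in the Introduction.

Rounding the predictions and using (10) gives a Boolean master with at most $2k+2\sqrt{k\Lambda}+\log N+O(\ln\Lambda)$ mistakes. The explicit bound of [6, Theorem 4.4] is $2k+3\sqrt{k\ln N}+3k^{2/3}+\log N+3$. Thus the term $k^{2/3}$ disappears, and the coefficient of $\sqrt{k\ln N}$ tends to $2$ as $N$ grows. For small $k$, our additive term can make the rounded bound the larger of the two.

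## 5. A Matching Lower Bound

Let $\Delta_\mu(N)$ be the infimum of the numbers $c$ for which some master guarantees

$$L\le\tfrac12F_\mu(N,M_{\rm best})+c$$

on all sequences with $N$ experts. We bound this cost of halving from below for general priors.

**THEOREM 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every prior $\mu$ that gives positive mass to $(0,\frac12)$ there is a constant $C_\mu$ such that, for all sufficiently large $N$,*

$$\Delta_\mu(N)\ge c_0\int_{[(\ln N)^{-1/10},\,1)}\frac{\mu(dx)}x-C_\mu.$$

The adversary divides the experts into teams, one for each of many scales $\delta$ of the edge. Each team briefly follows a shared coin. With probability of order $\mu([\delta,2\delta))$ that coin does unusually well, and the adversary can then exceed the Bayesian bound by about $1/\delta$. All these gambles end early enough that failing in all of them costs only a constant. The gains from the different scales therefore add up.

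Before the proof we need some definitions. Throughout this section $N$ is sufficiently large in terms of $\mu$. Constants in $O(\cdot)$ are absolute, and those in $O_\mu(\cdot)$ may depend on $\mu$. Put

$$n=\ln N,\qquad T=\lfloor n/4\rfloor,\qquad A=e^{16}.$$

For integers $g\ge2$, called *scales*, let

$$\delta_g=2^{-g},\qquad J_g=[\delta_g,2\delta_g),\qquad S_g(q,k)=\int_{J_g}R_x(q,k)\,\mu(dx).$$

Fix a scale $g_0$ with $\mu(J_{g_0})>0$. Divide the scales $g\ge g_0+3$ with $\delta_g\ge\frac12n^{-1/10}$ into residue classes modulo $3$. Let $\Gamma$ be the class with the largest value of $\sum_g\mu(J_g)/\delta_g$. Then

$$\sum_{g\in\Gamma}\frac{\mu(J_g)}{\delta_g}\ge\frac13\int_{[n^{-1/10},1)}\frac{\mu(dx)}x-O_\mu(1).\tag{12}$$

For $g\in\Gamma\cup\{g_0\}$, the sets $U_g=\{k:\ \delta_g/2\le1-2k/T<4\delta_g\}$ are disjoint.

Let $P_x$ be the law of independent bits, each equal to $1$ with probability $(1-x)/2$. If $X$ is the sum of $T$ such bits, then for $g\in\Gamma\cup\{g_0\}$ and $x\in J_g$,

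$$P_0(X\in U_g)\le e^{-\sqrt n},\qquad P_x(X\notin U_g)\le e^{-\sqrt n}.\tag{13}$$

Indeed, Hoeffding's inequality bounds both probabilities by $2e^{-T\delta_g^2/8}$.

*The adversary.* On every trial the adversary tosses a private coin for each expert, a shared coin for each $g\in\Gamma$, and a coin that gives the outcome. All coins are fair and independent. The *error bit* of a private or shared coin is $1$ if that coin differs from the outcome. The error bits are again fair and independent. Each expert's advice is its private coin, except as stated in step 2.

1. After trial $T$, each expert whose number of mistakes lies in $U_g$ joins team $g$, for $g\in\Gamma\cup\{g_0\}$.
2. For $g\in\Gamma$, let $d_g(r)$ be the number of errors of shared coin $g$ on trials $T+1,\dots,T+r$. Call $g$ *lucky* if $S_g(r,d_g(r))\ge A$ for some $r\le T$. Let $\rho_g$ be the first such $r$, or $T$ if there is none. Team $g$ gives its shared coin as advice on trials $T+1,\dots,T+\rho_g$. For $g_0$, set $\rho_{g_0}=0$ and $d_{g_0}(0)=0$.
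3. After trial $2T$, select the largest lucky $g$, or $g_0$ if none is lucky. End the sequence at the time $\tau$ given by Claim 5.2.

**CLAIM 5.1.** *The probability $p_g$ that $g\in\Gamma$ is lucky satisfies*

$$\frac{\mu(J_g)}{4A}-e^{-\sqrt n}\le p_g\le\frac{\mu(J_g)}A.$$

PROOF. The process $Y_r=S_g(r,d_g(r))$ is a nonnegative martingale. It starts at $\mu(J_g)\le1$ and at most doubles in one step. Optional stopping gives the upper bound, and also

$$\mathbb E[Y_T;\ g\text{ lucky}]=\mathbb E[Y_{\rho_g};\ g\text{ lucky}]\le2Ap_g.$$

If $g$ is not lucky, then $Y_T<A$. Using both parts of (13),

$$\tfrac12\mu(J_g)\le\int_{J_g}P_x(X\in U_g)\,\mu(dx)=\mathbb E[Y_T;\ d_g(T)\in U_g]\le2Ap_g+Ae^{-\sqrt n}.\qquad\square$$

**CLAIM 5.2.** *Condition on all shared error bits of trials $T+1,\dots,2T$. Let $g$ be the selected scale and $w=S_g(\rho_g,d_g(\rho_g))$. There is a stopping time $\tau$ with $2T\le\tau\le n^2$ such that, with $M_{\rm best}$ evaluated at time $\tau$,*

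$$\mathbb E\big[\tau-F_\mu(N,M_{\rm best})\big]\ge\frac{\frac12(\ln w)^+-2(-\ln w)^+-7}{\delta_g}.$$

PROOF. Drop the subscript $g$ and write $d=d_g(\rho_g)$. Note that $\mu(J_{g_0})\le w\le2A$. Under the conditioning, the experts' mistake sequences are independent and identically distributed.

*Step 1: a change of measure.* Fix an expert. Let $k_t$ be its number of mistakes after $t$ trials, computed as if it belonged to team $g$. This is its true number of mistakes whenever $k_T\in U$. The process $k_t$ is determined by the expert's private error bits outside trials $T+1,\dots,T+\rho$. These bits have law $P_0$. Consider the alternative probability law

$$\tilde P=\frac1w\int_JR_x(\rho,d)\,P_x\ \mu(dx).$$

For $t\ge2T$, put $Z_t=S(t,k_t)$. We have $R_x(\rho,d)R_x(t-\rho,k_t-d)=R_x(t,k_t)$. Hence, on the bits up to time $t$, the density of $\tilde P$ with respect to $P_0$ is $Z_t/w$. Since $J\subset(0,\frac12)$,

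$$N^{-1/2}\le4^{-T}\le Z_{2T}/w\le4^T\le N^{1/2}.$$

Let $x_t=Z_t^{-1}\int_JxR_x(t,k_t)\,\mu(dx)$, which lies in $[\delta,2\delta]$. Then $Z_{t+1}=(1\pm x_t)Z_t$, and under $\tilde P$ the two signs have conditional probabilities $(1\pm x_t)/2$. The conditional mean increment of $\ln Z_t$ is thus $D(x_t)\ge\delta^2/2$. So $\ln Z_t-t\delta^2/2$ is a submartingale under $\tilde P$.

*Step 2: passage times.* Let $h=\lceil2\log\ln n\rceil$, so that $(\ln n)^2\le2^h\le2(\ln n)^2$. For $0\le j\le h$, define

$$N_j=Nw\,4^{-j-1},\qquad \sigma_j=\min\{t>2T:\ Z_t>N_j\}.$$

Every $N_j$ exceeds $Z_{2T}$, so $Z_t\le2N_j$ for $2T\le t\le\sigma_j$. Also $\sigma_j\le\sigma_0$. Optional stopping at bounded truncations, followed by monotone convergence, gives

$$\tilde{\mathbb E}\,\sigma_0\le2T+\frac{3n}{\delta^2}=O(n^{6/5}),\qquad \tilde{\mathbb E}(\sigma_0-\sigma_j)\le\frac{2\ln(2\cdot4^j)}{\delta^2}=O(hn^{1/5}).$$

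By Markov's inequality,

$$\tilde P(\sigma_0-\sigma_j>n^{1/3})=O(n^{-1/8}).\tag{14}$$

If $\sigma_0=t$, then the expert is correct on trial $t$, and $k=k_t$ satisfies $S(t-1,k)\le N_0<S(t,k)$. For a given $t$, at most one $k$ has this property, because $S(t,k')\le S(t-1,k)$ whenever $k'>k$. Under each $P_x$ with $x\in J$, the variable $k_t-d$ is binomial with at least $T$ trials and parameter in $[\frac14,\frac12]$. Each of its values has probability $O(T^{-1/2})$. Therefore

$$\tilde P(\sigma_0=t)=O(n^{-1/2})\quad\text{for all }t.\tag{15}$$

*Step 3: windows.* Let $t_j$ be the least integer $t\ge2T$ with $\tilde P(\sigma_0>t)\le2^{-j}$. Then $t_0=2T$, and Markov's inequality gives $t_h\le n^2$. For $1\le j\le h$, call $(t_{j-1},t_j]$ *window $j$*. By (15),

$$\tilde P(t_{j-1}+n^{1/3}<\sigma_0\le t_j)\ge2^{-j}-O(n^{-1/6}).$$

Let $H_j$ be the event that $k_T\in U$ and $\sigma_j$ lies in window $j$. By (13) and (14),

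$$\tilde P(H_j)\ge2^{-j}-O(n^{-1/8})\ge2^{-j-1}.$$

The event $H_j$ is determined at time $\sigma_j$, when the density $Z_{\sigma_j}/w$ is at most $2N_j/w$. Hence

$$P_0(H_j)\ge\frac{w\,2^{-j-1}}{2N_j}=\frac{2^j}N.$$

Say that window $j$ *succeeds* at a time $t$ in it if $S(t,M_{\rm best})>N_j$, where $M_{\rm best}$ is evaluated at time $t$. Since $S(t,\cdot)$ is decreasing, the window succeeds whenever $H_j$ holds for some expert. By independence, window $j$ fails with probability at most $e^{-2^j}$. Let $\tau$ be the first time at which a window succeeds, or $t_h$ if all windows fail.

*Step 4: the gain.* Suppose that $\tau$ is a time of success in window $j$, and write $k=M_{\rm best}$. For every integer $q$,

$$e^{\delta/2}\le1+\delta\le\frac{S(q+1,k)}{S(q,k)}\le1+2\delta\le e^{2\delta}.$$

Choose

$$q=\tau-\Big\lfloor\frac{(\ln w)^+}{2\delta}\Big\rfloor+\Big\lceil\frac{2(-\ln w)^++3(j+1)}\delta\Big\rceil.$$

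Then $S(q,k)>N_j\,w^{-1}e^{3(j+1)/2}>N$. By (3), this forces $q>2k$. Since $R_\mu\ge S$, Fact 3.1 gives $F_\mu(N,k)\le q-1$. Thus

$$\tau-F_\mu(N,k)\ge z_j:=\frac{\frac12(\ln w)^+-2(-\ln w)^+-3(j+1)}\delta-1.$$

If all windows fail, we use a crude bound. For $q\ge k$ we have $R_\mu(q,k)\ge\mu(J_{g_0})(1+\delta_{g_0})^{q-k}2^{-k}$. Hence $F_\mu(N,M_{\rm best})=O_\mu(n^2)$, because $M_{\rm best}\le n^2$.

Finally, $z_j-z_{j+1}=3/\delta$ and $|z_1|=O_\mu(n^{1/10})$. It follows that

$$\mathbb E\big[\tau-F_\mu(N,M_{\rm best})\big]\ge z_1-\frac3\delta\sum_{j\ge1}e^{-2^j}-O_\mu(n^2)\,e^{-(\ln n)^2}.$$

The last term tends to zero, $3\sum_{j\ge1}e^{-2^j}<\frac12$, and $\delta\le\frac14$. This proves the claim. □

PROOF OF THEOREM 5.1. The scales in $\Gamma$ are lucky independently, and $\sum_gp_g\le1/A$ by Claim 5.1. So each $g\in\Gamma$ is selected with probability at least $p_g/2$. In that case $w\ge e^{16}$, and the bound of Claim 5.2 is at least $1/\delta_g$. If $g_0$ is selected, then $w=\mu(J_{g_0})$ and the bound is $-O_\mu(1)$. Since $\sum_{g\in\Gamma}1/\delta_g=O(n^{1/10})$, Claim 5.1 gives

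$$\mathbb E\big[\tau-F_\mu(N,M_{\rm best})\big]\ge\frac1{8A}\sum_{g\in\Gamma}\frac{\mu(J_g)}{\delta_g}-O_\mu(1).\tag{16}$$

Each outcome is a fair bit independent of the past and of the current advice, and $\tau$ is a bounded stopping time. Every master therefore has $\mathbb E[2L]=\mathbb E\tau$. Hence, for every master, some realization of the advice and outcomes makes $2L-F_\mu(N,M_{\rm best})$ at least the right-hand side of (16). By (12), the theorem holds with $c_0=1/(48A)$. □

**COROLLARY 5.1.** *For every beta prior with fixed positive integer parameters, $\Delta_\mu(N)=\Theta(\log\log N)$ as $N\to\infty$. In particular, for every constant $c$ and all sufficiently large $N$, no master guarantees half of* (1) *plus $c$.*

PROOF. Corollary 4.1 gives the upper bound. The density of $\mu$ is bounded away from zero on $[0,\frac12]$, so the integral in Theorem 5.1 is $\Omega(\log\log N)$. □

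**COROLLARY 5.2.** *For every prior $\mu$, the cost $\Delta_\mu(N)$ is bounded above if $\int_{(0,1)}\mu(dx)/x<\infty$, and tends to infinity otherwise.*

PROOF. Since $\ln(1+x)\ge x\ln2$ on $(0,1)$, the first statement follows from Theorem 4.1. If the integral diverges, then $\mu$ gives positive mass to $(0,\frac12)$. Theorem 5.1 and monotone convergence give the second statement. □

## 6. Conclusions

The beta-prior mistake bounds of [6] can be halved at an additive cost of order $\log\log N$, whatever the length of the sequence and the loss of the best expert, and this order is optimal. For a general prior, a single integral decides whether the cost is bounded.

The constants in our upper and lower bounds are far apart, and the lower bound excludes exact halving only for extremely large $N$. We have not determined the leading constant of $\Delta_\mu(N)$, or the values of $N$ for which exactly half of (1) is achievable.
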